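# A short proof of design-based asymptotic normality for ROC curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li & Yu (2026) showed that the empirical receiver operating characteristic (ROC) curve of a completely randomized experiment is asymptotically normal at a fixed level. Their theorem requires local linearity of the potential outcome distributions near the control quantile, a positive limiting variance, and a treatment proportion with a limit in $(0,1)$. We give a short, self-contained proof that allows ties and uses only part of their assumptions. The proof starts from an exact sign inequality and evaluates it at nonrandom thresholds, following an idea of Ghosh (1971). It needs no rate or expansion for the sample quantile and no stochastic equicontinuity lemma. Its only probabilistic tools are the variance of a simple random sample, Chebyshev's inequality and the Lindeberg theorem. Under uniform and tail versions of the assumptions, the same argument yields their functional and tail central limit theorems, the former with the help of a classical invariance principle.

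## 1 Introduction

The ROC curve compares the two arms of a randomized experiment by reporting the share of treatment outcomes that lie above each quantile of the control outcomes. Li & Yu (2026) recently built a design-based theory for this curve, in which only the assignment is random. Their main result, Theorem 1 of that paper, is the asymptotic normality of the plug-in estimator at a fixed level. The estimator evaluates one random step function at a quantile of another and then corrects for ties. The two step functions are dependent, and the population changes with the sample size. A conventional analysis therefore locates the sample quantile, expands it, controls both empirical processes uniformly around it, and bounds the mass tied with it. Two questions arise: (i) Can the theorem be proved without any asymptotic analysis of the sample quantile? (ii) Does such a proof also cover intervals of levels and levels that tend to zero?

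We answer both questions affirmatively. First, we prove the pointwise theorem from one inequality. Whenever the empirical control survival function is above the level $\alpha$, the empirical treatment survival function is at least the ROC estimate, and otherwise it is at most the estimate. Under local linearity, both functions are approximately linear at nonrandom thresholds near the population quantile. Two decreasing lines that never have opposite signs must vanish at the same point. Equating the two zeros gives the linear expansion of the estimator, and normality follows when the variance has a positive limit. The complete proof is in Sections S1 and S2 of the Supplementary Material below.

Second, we apply the same inequality on an interior interval of levels. This gives the functional limit theorem of Li & Yu (2026, Theorem 4) under uniform local linearity and convergence of the covariance kernel.

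Third, we change the scale of the thresholds. This gives the variance order and asymptotic normality at shrinking levels (Li & Yu 2026, Theorem 5(i)–(ii)), under local linearity on the percentile scale, a bound on the slope, and diverging tail counts. We do not revisit variance estimation or covariate adjustment.

The closest antecedent of our argument is the proof by Ghosh (1971) of a weak form of the quantile representation of Bahadur (1966). Ghosh shows that two random sequences, one of them tight, are asymptotically equal if the probability that a fixed interval separates them always vanishes. Our Lemma S1 is a variant of his Lemma 1, and the finite-grid proof is his. Identifying a limit by testing a product inequality at fixed points is also familiar from monotone operator theory (Minty 1962). Our contribution is to apply this device to the ROC estimator itself, so that the sample quantile and the tie correction drop out together. For the resulting linear statistic, we reproduce the coupling proof of Hájek (1960); see Li & Ding (2017) for general finite-population central limit theorems.

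Earlier ROC asymptotics assume sampling from a superpopulation. They use strong approximation (Hsieh & Turnbull 1996), or stochastic equicontinuity together with an expansion of the estimated threshold (Feng et al. 2019). Beare & Kaji (2026) characterize convergence in $L^1$ for independent and identically distributed pairs. In the design-based setting, Han & Wang (2026) study the sample quantiles themselves under a quantitative local linearity condition.

**Notation.** We largely keep the notation of Li & Yu (2026). Indicators are written $\mathbb I(\cdot)$, and $G^{-1}(\alpha)=\inf\{y:G(y)\le\alpha\}$ when $G$ is a survival function. For positive sequences, $a_n\sim b_n$ means $a_n/b_n\to1$, and $a_n\asymp b_n$ means that $a_n/b_n$ and $b_n/a_n$ are bounded. Statements involving $z$ apply to both $z=0$ and $z=1$.

## 2 Framework

For each $n$, units $i=1,\ldots,n$ have fixed real potential outcomes $Y_i(1)$ and $Y_i(0)$, which may depend on $n$. A simple random sample of $n_1$ units is treated ($Z_i=1$), and the other $n_0=n-n_1$ units are controls ($Z_i=0$). Every asymptotic statement below assumes that $p_n=n_1/n\to p\in(0,1)$.

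The population survival and mass functions are
$$
G_{z,n}(y)=\frac1n\sum_{i=1}^n\mathbb I\{Y_i(z)>y\},\qquad
m_{z,n}(y)=\frac1n\sum_{i=1}^n\mathbb I\{Y_i(z)=y\}.
$$
For $\alpha\in(0,1)$, let $q_n=q_n(\alpha)=G_{0,n}^{-1}(\alpha)$. The finite-population ROC curve is
$$
R_n(\alpha)=G_{1,n}(q_n)+\lambda_n m_{1,n}(q_n),\qquad
\lambda_n=\frac{\alpha-G_{0,n}(q_n)}{m_{0,n}(q_n)}. \tag{1}
$$
Because $G_{0,n}$ is a right-continuous step function, $G_{0,n}(y)\le\alpha$ if and only if $y\ge q_n$. In particular, $m_{0,n}(q_n)>0$ and $\lambda_n\in[0,1]$.

## 3 Pointwise inference

### 3.1 Estimation

Let $\widehat G_{z,n}(y)$ and $\widehat m_{z,n}(y)$ be the proportions of units in arm $z$ with $Y_i(z)>y$ and $Y_i(z)=y$, respectively. With $\widehat q_n=\widehat G_{0,n}^{-1}(\alpha)$, the sample version of (1) is
$$
\widehat R_n(\alpha)=\widehat G_{1,n}(\widehat q_n)+\widehat\lambda_n\widehat m_{1,n}(\widehat q_n),\qquad
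\widehat\lambda_n=\frac{\alpha-\widehat G_{0,n}(\widehat q_n)}{\widehat m_{0,n}(\widehat q_n)}\in[0,1]. \tag{2}
$$
Our proofs use this definition only through the following inequality.

**Proposition 1.** *For every assignment, every $\alpha\in(0,1)$ and every $y\in\mathbb R$,*
$$
\{\widehat G_{0,n}(y)-\alpha\}\,\{\widehat G_{1,n}(y)-\widehat R_n(\alpha)\}\ge0. \tag{3}
$$

### 3.2 Asymptotic normality

Fix $\alpha\in(0,1)$.

**Assumption 1.** There are constants $f_0>0$ and $f_1\ge0$ such that, for each $t\in\mathbb R$,
$$
\sqrt n\,\{G_{z,n}(q_n+t/\sqrt n)-G_{z,n}(q_n)\}\to-tf_z. \tag{4}
$$

Let $r=r(\alpha)=f_1/f_0$, and put
$$
\psi_{i,1,n}(\alpha)=\mathbb I\{Y_i(1)>q_n\}-G_{1,n}(q_n),\qquad
\psi_{i,0,n}(\alpha)=r\,[\mathbb I\{Y_i(0)>q_n\}-G_{0,n}(q_n)].
$$
Each of these arrays sums to zero. The linear approximation to the estimation error is
$$
L_n(\alpha)=\frac1{n_1}\sum_{i:Z_i=1}\psi_{i,1,n}(\alpha)-\frac1{n_0}\sum_{i:Z_i=0}\psi_{i,0,n}(\alpha).
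$$
Let $\delta_{i,n}=\psi_{i,1,n}-\psi_{i,0,n}$, and write $S_{zz'}=(n-1)^{-1}\sum_i\psi_{i,z,n}\psi_{i,z',n}$ and $S_{\delta\delta}=(n-1)^{-1}\sum_i\delta_{i,n}^2$. The variance of $\sqrt nL_n(\alpha)$ is
$$
\sigma_{R,n}^2(\alpha)=\frac{S_{11}}{p_n}+\frac{S_{00}}{1-p_n}-S_{\delta\delta}
=\frac{n_0}{n_1}S_{11}+\frac{n_1}{n_0}S_{00}+2S_{10}. \tag{5}
$$

**Assumption 2.** $\sigma_{R,n}^2(\alpha)\to\sigma_R^2(\alpha)>0$.

**Theorem 1.**

*(i) Under Assumption 1, $\widehat R_n(\alpha)-R_n(\alpha)=L_n(\alpha)+o_P(n^{-1/2})$.*

*(ii) Under Assumptions 1 and 2, $\sqrt n\{\widehat R_n(\alpha)-R_n(\alpha)\}\xrightarrow{d}\mathcal N\{0,\sigma_R^2(\alpha)\}$.*

Part (ii) contains Theorem 1 of Li & Yu (2026). Their Assumption 2 includes (4), locally uniformly in $t$ and with $f_0,f_1>0$, and their Assumption 3 includes our Assumption 2. They also require that $G_{0,n}$ and $G_{1,n}$ converge uniformly, and that $q_n$ and each $S_{zz'}$ converge. We do not use these further conditions.

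### 3.3 Relation to the quantile-based argument

The conventional route to Theorem 1(i) substitutes an expansion of $\widehat q_n$ into (2). Table 1 lists the steps that this requires. Using Ghosh's lemma for $\widehat q_n$ shortens the first two, but the last two remain, because the treatment arm must still be evaluated at a random point. Inequality (3) lets a single use of his argument replace all four. The supplement containing the proofs of Li & Yu (2026) was not available to us, so the table describes the conventional route and is not a line-by-line comparison with their proof.

**Table 1.** Two routes to the linear expansion.

| Step in the quantile-based argument | Treatment here |
|---|---|
| Show that $\widehat q_n-q_n=O_P(n^{-1/2})$ | Not needed |
| Derive a Bahadur representation for $\widehat q_n$ | Not needed |
| Control $\widehat G_{z,n}-G_{z,n}$ uniformly near $q_n$ | A variance bound at each fixed threshold |
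| Bound the sample mass tied with $\widehat q_n$ | Not needed, since (3) is exact with ties |

## 4 Simultaneous inference

Let $\mathcal A=[\varepsilon,1-\varepsilon]$ for a fixed $\varepsilon\in(0,1/2)$. The covariance kernel of $\sqrt nL_n$ is
$$
K_n(\alpha,\alpha')=\frac1{n-1}\sum_{i=1}^n\left\{\frac{\psi_{i,1,n}(\alpha)\psi_{i,1,n}(\alpha')}{p_n}+\frac{\psi_{i,0,n}(\alpha)\psi_{i,0,n}(\alpha')}{1-p_n}-\delta_{i,n}(\alpha)\delta_{i,n}(\alpha')\right\}.
$$

**Assumption 3.** For every $M>0$, (4) holds uniformly over $\alpha\in\mathcal A$ and $|t|\le M$, where $f_0$ and $f_1$ are positive continuous functions of $\alpha$. In addition, $K_n\to K$ pointwise on $\mathcal A\times\mathcal A$.

**Theorem 2.** *Under Assumption 3, the expansion in Theorem 1(i) holds uniformly over $\mathcal A$, and $\sqrt n(\widehat R_n-R_n)$ converges weakly in $\ell^\infty(\mathcal A)$ to a mean-zero Gaussian process with covariance kernel $K$.*

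Here $\ell^\infty(\mathcal A)$ is the space of bounded functions with the supremum norm. Assumption 5 of Li & Yu (2026) implies Assumption 3, so their Theorem 4 follows.

## 5 Tail inference

For levels $\alpha_n\to0$, Li & Yu (2026) express local linearity through the functions
$$
H_{z,n}(v)=\frac1n\sum_{i=1}^n\mathbb I\,[G_{0,n}\{Y_i(z)\}\le v].
$$
We need only the following part of their conditions.

**Assumption 4.** The levels $\alpha_n\in(0,1)$ and two positive sequences $\rho_n$ and $r_n$ satisfy the following.

(i) $\alpha_n\to0$, $\rho_n\to0$, $n\alpha_n\to\infty$, $n\rho_n\to\infty$, $r_n\alpha_n=O(\rho_n)$ and $H_{1,n}(\alpha_n)\sim\rho_n$.

(ii) With $h_{0,n}=\sqrt{\alpha_n/n}$ and $h_{1,n}=\sqrt{\rho_n/n}+r_nh_{0,n}$, for each $t\in\mathbb R$,
$$
\begin{aligned}
H_{0,n}(\alpha_n+th_{0,n})&=\alpha_n+th_{0,n}+o(h_{0,n}),\\
H_{1,n}(\alpha_n+th_{0,n})&=H_{1,n}(\alpha_n)+r_nth_{0,n}+o(h_{1,n}).
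\end{aligned}
$$

Define $L_n(\alpha_n)$ and $\sigma_{R,n}^2(\alpha_n)$ as in Section 3.2, with $(\alpha_n,r_n)$ in place of $(\alpha,r)$. Let $\bar\sigma_{R,n}^2(\alpha_n)=S_{11}/p_n+S_{00}/(1-p_n)$, which exceeds $\sigma_{R,n}^2(\alpha_n)$ by $S_{\delta\delta}\ge0$.

**Theorem 3.** *Under Assumption 4:*

*(i) $\sigma_{R,n}^2(\alpha_n)\asymp\bar\sigma_{R,n}^2(\alpha_n)\asymp\rho_n+r_n^2\alpha_n$.*

*(ii) $\sqrt n\{\widehat R_n(\alpha_n)-R_n(\alpha_n)\}/\sigma_{R,n}(\alpha_n)\xrightarrow{d}\mathcal N(0,1)$.*

Assumption 6 of Li & Yu (2026) implies Assumption 4 with $\rho_n=R(\alpha_n)$ and $r_n=R'(\alpha_n)$, where $R$ is their limiting ROC curve. In particular, their condition that $vR'(v)/R(v)$ has a finite limit at zero gives $r_n\alpha_n=O(\rho_n)$. Parts (i) and (ii) of their Theorem 5 therefore follow.

# Supplementary Material

Sections S1 and S2 prove Theorem 1 in full. Sections S3 and S4 concern only the two extensions.

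## S1 Two lemmas

The first lemma adapts Lemma 1 of Ghosh (1971).

**Lemma S1.** *Let $U_n$ and $W_n$ be random variables with $U_n=O_P(1)$, and let $\kappa_n\in[0,C]$ be constants. Suppose that, for each fixed $t\in\mathbb R$ and all large $n$,*
$$
\{U_n-t+e_{0,n}(t)\}\,\{W_n-\kappa_nt+e_{1,n}(t)\}\ge0,\qquad\text{where } e_{z,n}(t)=o_P(1).
$$
*Then $W_n-\kappa_nU_n=o_P(1)$.*

*Proof.* Fix $\eta,M>0$, and let $T$ be the finite set of integer multiples of $\eta$ in $[-M-2\eta,M+2\eta]$. Outside an event of probability at most $\mathbb P(|U_n|>M)+o(1)$, we have $|U_n|\le M$ and $|e_{z,n}(t)|<\eta$ for all $t\in T$ and both $z$. In that case, pick $t_-\in T\cap[U_n-2\eta,U_n-\eta]$ and $t_+\in T\cap[U_n+\eta,U_n+2\eta]$. The first factor is positive at $t_-$ and negative at $t_+$, so
$$
\kappa_nt_--\eta\le W_n\le\kappa_nt_++\eta.
$$
Hence $|W_n-\kappa_nU_n|\le(2C+1)\eta$. Let $n\to\infty$ and then $M\to\infty$. Since $\eta$ is arbitrary, the claim follows. ∎

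If $a_1,\ldots,a_n$ sum to zero, then the total of a simple random sample of $k$ of them has mean zero and variance
$$
\frac{k(n-k)}{n(n-1)}\sum_{i=1}^na_i^2\le\frac kn\sum_{i=1}^na_i^2. \tag{S1}
$$
The second lemma is the classical central limit theorem for such totals. We include the proof of Hájek (1960) for completeness.

**Lemma S2.** *For each $n$, let $a_1,\ldots,a_n$ be constants with sum zero, and let $v_n>0$ be the standard deviation of $\sum_ia_iZ_i$. If $\max_i|a_i|=o(v_n)$, then $\sum_ia_iZ_i/v_n\xrightarrow{d}\mathcal N(0,1)$.*

*Proof.* Generate the assignment by drawing independent uniform variables $\xi_1,\ldots,\xi_n$ on $(0,1)$ and treating the units with the $n_1$ smallest values. Put $Z_i'=\mathbb I(\xi_i\le p_n)$ and $N=\sum_iZ_i'$. The ranks of the $\xi_i$ are independent of $N$. Given $N$, the difference $\sum_ia_i(Z_i-Z_i')$ is therefore, up to sign, the total of a simple random sample of size $|N-n_1|$. Since $\mathbb E|N-n_1|\le\sqrt n$, (S1) bounds its second moment by $n^{-1/2}\sum_ia_i^2=o(v_n^2)$.

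The sum $\sum_ia_iZ_i'=\sum_ia_i(Z_i'-p_n)$ has variance $(1-1/n)v_n^2$, and its terms are independent, centered and uniformly $o(v_n)$. The Lindeberg theorem completes the proof. ∎

## S2 Proofs for pointwise inference

*Proof of Proposition 1.* If $y\ge\widehat q_n$, then $\widehat G_{0,n}(y)\le\alpha$ and $\widehat G_{1,n}(y)\le\widehat G_{1,n}(\widehat q_n)\le\widehat R_n(\alpha)$. If $y<\widehat q_n$, then $\widehat G_{0,n}(y)>\alpha$ and $\widehat G_{1,n}(y)\ge\widehat G_{1,n}(\widehat q_n)+\widehat m_{1,n}(\widehat q_n)\ge\widehat R_n(\alpha)$. ∎

From now on, write $D_z=\widehat G_{z,n}-G_{z,n}$, $\theta_0=\alpha$ and $\theta_1=R_n(\alpha)$, suppressing $n$. Then $L_n(\alpha)=D_1(q_n)-rD_0(q_n)$. By (1), $\theta_z=G_{z,n}(q_n)+\lambda_nm_{z,n}(q_n)$, so
$$
G_{z,n}(q_n)\le\theta_z\le G_{z,n}(y)\qquad\text{for all }y<q_n. \tag{S2}
$$
Applying (S1) to centered indicators gives, for nonrandom $y$ and $y'$,
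$$
\mathbb E\{D_z(y)^2\}\le\frac{G_{z,n}(y)}{n_z},\qquad
\mathbb E[\{D_z(y)-D_z(y')\}^2]\le\frac{|G_{z,n}(y)-G_{z,n}(y')|}{n_z}. \tag{S3}
$$

*Proof of Theorem 1.* (i) Put $y_t=q_n+t/(f_0\sqrt n)$, $c_0=1$ and $c_1=r$. For every $t>0$, (S2) with $y=y_{-t}$ and Assumption 1 give $0\le\sqrt n\{\theta_z-G_{z,n}(q_n)\}\le c_zt+o(1)$. The middle term therefore tends to zero, and Assumption 1 becomes
$$
\sqrt n\{G_{z,n}(y_t)-\theta_z\}\to-c_zt\qquad\text{for each }t\in\mathbb R. \tag{S4}
$$
By (S3), $U_z=\sqrt nD_z(q_n)$ has bounded second moment, and $\sqrt nD_z(y_t)-U_z$ has second moment $O(n^{-1/2})$. Chebyshev's inequality and (S4) then give $U_z=O_P(1)$ and
$$
\sqrt n\{\widehat G_{z,n}(y_t)-\theta_z\}=U_z-c_zt+o_P(1)\qquad\text{for each }t\in\mathbb R. \tag{S5}
$$
Let $\Delta_n=\sqrt n\{\widehat R_n(\alpha)-R_n(\alpha)\}$. By (S5), inequality (3) at $y=y_t$, multiplied by $n$, reads
$$
\{U_0-t+o_P(1)\}\,\{U_1-\Delta_n-rt+o_P(1)\}\ge0.
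$$
Lemma S1 yields $\Delta_n=U_1-rU_0+o_P(1)=\sqrt nL_n(\alpha)+o_P(1)$.

(ii) Because the $\psi_{i,0,n}(\alpha)$ sum to zero,
$$
\sqrt nL_n(\alpha)=\sum_{i=1}^na_iZ_i,\qquad
a_i=\sqrt n\left\{\frac{\psi_{i,1,n}(\alpha)}{n_1}+\frac{\psi_{i,0,n}(\alpha)}{n_0}\right\}. \tag{S6}
$$
Here $\sum_ia_i=0$ and $\max_i|a_i|=O\{(1+r)/\sqrt n\}$. By (S1), the variance of this sum is (5), which tends to $\sigma_R^2(\alpha)>0$. Lemma S2 and part (i) give the result. ∎

## S3 Proof for simultaneous inference

We use two classical results.

(a) For each $n$, let $x_1,\ldots,x_n$ satisfy $\sum_ix_i=0$ and $\sum_ix_i^2=1$, with $\max_i|x_i|\to0$, and let $\pi$ be a uniform random permutation. Then $s\mapsto\sum_{j\le ns}x_{\pi(j)}$ converges weakly to the Brownian bridge in the Skorokhod space on $[0,1]$ (Billingsley 1968, Theorem 24.1).

(b) Processes $X_n$ with bounded paths converge weakly in $\ell^\infty(\mathcal A)$ if their finite-dimensional distributions converge and $\sup_{|\alpha-\alpha'|\le d_n}|X_n(\alpha)-X_n(\alpha')|=o_P(1)$ for every sequence $d_n\to0$ (van der Vaart & Wellner 1996, Theorems 1.5.4 and 1.5.7).

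*Proof of Theorem 2.* List the units in a fixed nonincreasing order of $Y_i(z)$. In this order, the numbers $\{\mathbb I(Z_i=z)-n_z/n\}/\sqrt{n_0n_1/n}$ form a random permutation of an array as in (a). Let $B_{z,n}$ be their partial-sum process. The units with $Y_i(z)>y$ are the first $nG_{z,n}(y)$ in the list, so
$$
\sqrt nD_z(y)=\sqrt{n_{1-z}/n_z}\;B_{z,n}\{G_{z,n}(y)\}.
$$
The Brownian bridge has continuous paths. Hence (a) implies that, for every $d_n\to0$,
$$
\sup_y\sqrt n|D_z(y)|=O_P(1),\qquad
\sup_{|G_{z,n}(y)-G_{z,n}(y')|\le d_n}\sqrt n|D_z(y)-D_z(y')|=o_P(1). \tag{S7}
$$

Under Assumption 3, the functions $1/f_0$ and $r$ are bounded, so the derivation of (S4) is uniform in $\alpha$ for each fixed $t$. With (S7) in place of (S3), so are (S5) and the bound $U_z=O_P(1)$. In the proof of Lemma S1, replace $|U_n|$ and $|e_{z,n}(t)|$ by their suprema over $\alpha$. The same finite set $T$ then serves every $\alpha$, which proves the uniform expansion.

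It remains to check (b) for $\sqrt nL_n$. By (S6), a linear combination of finitely many of its values has the form $\sum_ia_iZ_i$, with $\sum_ia_i=0$ and $\max_i|a_i|=O(n^{-1/2})$. Its variance converges to the corresponding quadratic form in $K$. Lemma S2 applies if this limit is positive, and Chebyshev's inequality applies if it is zero. The Cramér–Wold device gives the Gaussian finite-dimensional limits.

For equicontinuity, put $g_z(\alpha)=G_{z,n}\{q_n(\alpha)\}$. By the uniform version of (S4), $G_{0,n}\{y_{-2}(\alpha)\}>\alpha+n^{-1/2}$ for all $\alpha\in\mathcal A$ once $n$ is large. For $\alpha\le\alpha'\le\alpha+n^{-1/2}$ in $\mathcal A$, it follows that $y_{-2}(\alpha)<q_n(\alpha')\le q_n(\alpha)$. Another use of (S4) gives $0\le g_z(\alpha')-g_z(\alpha)\le Cn^{-1/2}$ for a constant $C$. Summing over steps of length at most $n^{-1/2}$, we obtain
$$
|g_z(\alpha')-g_z(\alpha)|\le C(|\alpha'-\alpha|+n^{-1/2})\qquad\text{for all }\alpha,\alpha'\in\mathcal A.
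$$
Since $L_n(\alpha)=D_1\{q_n(\alpha)\}-r(\alpha)D_0\{q_n(\alpha)\}$ and $r$ is uniformly continuous, (S7) gives the second condition in (b). ∎

## S4 Proof for tail inference

*Proof of Theorem 3.* Take $\alpha=\alpha_n$ and $r=r_n$ in the notation of Section S2. Write $h_z=h_{z,n}$ and $g_z=G_{z,n}(q_n)$, and now put $c_0=1$ and $c_1=r_nh_0/h_1\in(0,1)$. Assumption 4(i) gives
$$
nh_z\to\infty,\qquad h_0=o(\alpha_n),\qquad h_1=o(\rho_n).
$$

We first choose the thresholds. For $v\in(0,1)$, $H_{z,n}(v)$ is the proportion of units with $Y_i(z)\ge q_n(v)$. For fixed $t$ and large $n$, take $y_t<q_n(\alpha_n-th_0)$ such that no potential outcome lies strictly between these two numbers. Then
$$
G_{z,n}(y_t)=H_{z,n}(\alpha_n-th_0)=G_{z,n}(y_0)-c_zth_z+o(h_z).
$$
For $t>0$, Assumption 4(ii) gives $G_{0,n}(y_t)\le\alpha_n$ for large $n$, so that $y_0<q_n\le y_t$. By (S2),
$$
G_{z,n}(y_t)\le g_z\le\theta_z\le G_{z,n}(y_0)=H_{z,n}(\alpha_n).
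$$
As $t>0$ is arbitrary, $g_z$, $\theta_z$ and $H_{z,n}(\alpha_n)$ differ by $o(h_z)$. Consequently, $g_0\sim\alpha_n$, $g_1\sim\rho_n$, and, for each $t\in\mathbb R$,
$$
G_{z,n}(y_t)-\theta_z=-c_zth_z+o(h_z),\qquad G_{z,n}(y_t)-g_z=O(h_z). \tag{S8}
$$

(i) We have $S_{11}\sim g_1(1-g_1)\sim\rho_n$ and $S_{00}\sim r_n^2g_0(1-g_0)\sim r_n^2\alpha_n$, which gives the order of $\bar\sigma_{R,n}^2(\alpha_n)$. A product of indicators is nonnegative, so
$$
-\frac{n-1}{n}S_{10}\le r_ng_0g_1\le\tfrac12\sqrt{g_0g_1}\,(g_1+r_n^2g_0)=o(\rho_n+r_n^2\alpha_n).
$$
The second form in (5) now bounds $\sigma_{R,n}^2(\alpha_n)$ below by a positive multiple of $\rho_n+r_n^2\alpha_n$ for large $n$. It is bounded above by $\bar\sigma_{R,n}^2(\alpha_n)$, which proves (i). In particular, $\sigma_{R,n}(\alpha_n)\asymp\sqrt n\,h_1$.

(ii) Put $U_z=D_z(q_n)/h_z$ and $\Delta_n=\{\widehat R_n(\alpha_n)-R_n(\alpha_n)\}/h_1$. By (S3) and (S8), $U_0$ has bounded second moment, and $D_z(y_t)/h_z-U_z$ has second moment $O\{1/(nh_z)\}=o(1)$. Thus (3) at $y=y_t$, divided by $h_0h_1$, reads
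$$
\{U_0-t+o_P(1)\}\,\{U_1-\Delta_n-c_1t+o_P(1)\}\ge0.
$$
Lemma S1 yields $\Delta_n=U_1-c_1U_0+o_P(1)$, that is,
$$
\widehat R_n(\alpha_n)-R_n(\alpha_n)=L_n(\alpha_n)+o_P(h_1).
$$
By part (i), the remainder is $o_P\{\sigma_{R,n}(\alpha_n)/\sqrt n\}$, and the coefficients in (S6) satisfy
$$
\frac{\max_i|a_i|}{\sigma_{R,n}(\alpha_n)}=O\Big(\frac{1+r_n}{nh_1}\Big)=O\Big(\frac1{nh_1}+\frac1{nh_0}\Big)\to0.
$$
Lemma S2 completes the proof. ∎
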